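\documentclass[a4paper,11pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[top=3cm,bottom=3cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Time Tells How Much:\\ Recovering Cardinal Utility when Utility Noise Is Symmetric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Welfare analysis needs to know how much better one option is than another. Response times are known to reveal ordinal preferences in random utility models where an unknown chronometric function maps utility differences into time. We show that, if utility noise is symmetric, they reveal cardinal utility. Choices and response times from any finite connected set of binary problems determine utility up to a positive affine transformation, although the noise distribution is unknown and may differ across problems. Our main theorem shows that this remains true when response times are multiplied by independent noise with an arbitrary, unknown, problem-specific distribution. It requires that utility noise has an analytic log-concave density, and that the chronometric function is analytic, downward sloping, and bounded away from zero and infinity. If response time noise has the same distribution in all problems and a uniform analyticity condition holds, three options suffice to recover the entire model for almost every utility function. For exact response times, we also characterize the data that symmetric and Fechnerian models can rationalize.
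\end{abstract}

\newpage

\section{Introduction}

Many economic questions turn on the size of utility differences. A ranking of options is enough to predict a deterministic choice, but not to weigh a gain against a loss. \citet{Debreu58} showed that choice probabilities provide a cardinal scale if the set of options is rich and probabilities depend on utility differences alone. With finitely many options, or with noise that varies from one problem to another, this argument is not available. A frequent choice may then reflect either a strong preference or little noise, and applied work obtains its scale from a functional form such as logit or probit.

Response times are a natural place to look for the missing information, because people tend to decide faster when their preference is stronger. \citet{AFN}, henceforth AFN, add to the random utility model an unknown decreasing \emph{chronometric function}, which maps the absolute realized utility difference into a response time. They give conditions under which response times reveal the preference between two options without assumptions on noise. Under symmetric noise, they can also rank certain options that were never compared. These conclusions about utility are ordinal, and there is an apparent reason why they should be: any increasing distortion of absolute utility differences can be offset by a change in the chronometric function. Indeed, the general theory of \citet{BLN} is built on properties that are invariant to such distortions. Cardinal conclusions have instead been drawn from specific process models, above all the drift-diffusion model \citep{FNSS20,EFHJ26}.

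A second obstacle is that response times are themselves noisy. They vary with attention and individual speed, and with features of a problem that are unrelated to preference, such as the time needed to read it. AFN show that their criterion for a single observed pair survives independent noise. Comparisons across problems are more fragile. In Example \ref{Ex.1} below, even noise with the same distribution in all problems reverses their out-of-sample ranking. If each problem has its own noise, then the fact that one problem is solved faster than another seems to mean nothing at all.

In this paper, we show that both obstacles can be overcome when utility noise is symmetric. The analyst needs only finitely many binary problems that connect the options, so that $n-1$ problems suffice for $n$ options. No prices, lotteries, or covariates are required, and each problem may have its own unknown distribution of utility noise.

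To see where cardinal information comes from, suppose first that response times are exact. Let $V$ be the random utility difference between $x$ and $y$, with mean $v$. Symmetry says that the distribution of $V$ is that of $-V$ moved to the right by $2v$. Choices and response times reveal both distributions on a distorted scale. By matching their quantiles, the analyst therefore observes the operation of adding $2v$, starting from \emph{any} point of that scale. Each problem thus supplies a measuring rod, and two rods can be compared by laying copies of them end to end. Theorem \ref{Thm.Exact} turns this into a counting formula for ratios of utility differences. If one such ratio is irrational, the chronometric function is revealed too, after which symmetry can be dropped for all remaining problems.

Our main result, Theorem \ref{Thm.Main}, allows response times to be multiplied by an independent random factor. The distribution of this factor is entirely unrestricted and may be different in every problem. We assume that the chronometric function is analytic, has negative slope, and is bounded away from zero and infinity, and that utility noise has a symmetric, analytic, and log-concave density, as in heteroskedastic probit and logit models. Within this class, \emph{every} rationalizable data set reveals cardinal utility. The reason is that the two possible responses to a problem are blurred by the same noise. They are equally likely near indifference but not when realized utility differences are large, and we show that this contrast is enough to compare the measuring rods.

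Two further results complete the picture. Theorem \ref{Thm.Common} considers response time noise with the same distribution in all problems. With at least three options and a uniform analyticity condition, the data then reveal the chronometric function and all distributions, for almost every utility function. Theorem \ref{Thm.Rat} returns to exact response times and characterizes rationalizability by symmetric and by Fechnerian models with continuous noise distributions. For these two classes, it answers a question that AFN left open.

All results concern population distributions. The counting formula is stable under small errors, but the proof of Theorem \ref{Thm.Main} uses analytic continuation and tail behavior, and it does not supply an estimator.

Section \ref{Sec.Model} introduces the models. Section \ref{Sec.Reveal} contains the results on cardinal utility, and Section \ref{Sec.Rat} the characterization. Section \ref{Sec.Lit} reviews earlier work, including the origins of our tools, and Section \ref{Sec.Conc} closes with open questions. Lemmas and corollaries are proved in the appendix.

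\section{Formal Setting and Definitions}\label{Sec.Model}

The framework is that of AFN. There is a finite set $X$ of options and a set $D$ of observed problems, which are ordered pairs of distinct options. With $(x,y)$, the set $D$ also contains $(y,x)$, which is the same problem seen from the other side. We assume throughout that $D$ is \emph{connected}: any two options are joined by a chain of observed problems.

\begin{definition}
A \emph{stochastic choice function with response times} (SCF-RT) specifies, for each $(x,y)\in D$, the probability $p(x,y)=1-p(y,x)\in(0,1)$ that $x$ is chosen and the cdf $F(x,y)$ of the positive response time given that choice.
\end{definition}

We also assume throughout that $p(x,y)\neq 1/2$ for at least one problem. Otherwise utility is constant in every symmetric model.

\begin{definition}\label{Def.CF}
A \emph{random utility model with a chronometric function} (RUM-CF) is a triple $(u,G,r)$ with the following components.
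\begin{itemize}
\item[(i)] $u:X\to\RR$ is a utility function. We write $v(x,y)=u(x)-u(y)$.
\item[(ii)] For each $(x,y)\in D$, $G(x,y)$ is a continuous and strictly increasing cdf on $\RR$ with mean $v(x,y)$, and $G(y,x)(w)=1-G(x,y)(-w)$.
\item[(iii)] $r$ is a decreasing homeomorphism from $(0,\infty)$ onto an interval $(\underline t,\overline t)$, where $0\le\underline t<\overline t\le\infty$.
\end{itemize}
\end{definition}

In problem $(x,y)$, a utility difference $V$ is drawn from $G(x,y)$. Option $x$ is chosen if $V>0$, and the response time is $T=r(|V|)$. The model is \emph{symmetric} if each $G(x,y)$ is symmetric around its mean. It is \emph{Fechnerian} if $G(x,y)(w)=G_0(w-v(x,y))$ for a single cdf $G_0$ that is symmetric around zero.\footnote{AFN require densities and response times with support $[0,\infty)$. Like \citet{BLN}, we require only continuous cdfs and admit bounded chronometric functions. AFN also allow $r$ to reach zero at a finite value $\bar w$. In their setting, however, a rationalizing $G(x,y)$ must then have support $[-\bar w,\bar w]$, which contradicts symmetry around a non-zero mean. Hence every symmetric rationalization in their sense is covered by Definition \ref{Def.CF}.}

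\begin{definition}
A \emph{random utility model with a noisy chronometric function} (RUM-NCF) adds to a RUM-CF an arbitrary probability distribution $h(x,y)=h(y,x)$ on $(0,\infty)$ for each $(x,y)\in D$. The response time is
\[T=r(|V|)\cdot\eta,\]
where $\eta$ is drawn from $h(x,y)$ independently of $V$. The model has \emph{common noise} if $h(x,y)$ is the same for all problems.
\end{definition}

AFN consider common noise with a density and mean one. We require neither a density nor a finite mean. In particular, $\eta$ can absorb any fixed factor by which one problem takes longer than another.

A model \emph{rationalizes} an SCF-RT if it generates the given choice probabilities and response time distributions. The data are unaffected by a \emph{change of units}, which replaces $(u,V,r)$ by $(\lambda u+c,\lambda V,r(\cdot/\lambda))$ for some $\lambda>0$ and $c\in\RR$. In a RUM-NCF, a change of units may also move a constant factor from $\eta$ to $r$.

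\begin{definition}
Fix a class of models and an SCF-RT that is rationalizable in it. The SCF-RT \emph{reveals cardinal utility} if the utility functions of any two rationalizations in the class are positive affine transformations of each other. It \emph{reveals the model} if any two such rationalizations differ only by a change of units.
\end{definition}

\section{Revealed Cardinal Utility}\label{Sec.Reveal}

We begin with exact response times, where the source of cardinal information is easiest to see, and then introduce noise.

\subsection{The Case of Exact Response Times}\label{Subsec.Exact}

In data generated by a RUM-CF, all $F(x,y)$ increase continuously and strictly from zero to one on the same observable interval $(\underline t,\overline t)$. We call such data \emph{continuous}. After relabeling time by a fixed increasing homeomorphism, we may take the interval to be $(0,\infty)$.

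Define the \emph{signed speed} in problem $(x,y)$ as $1/T$ if $x$ is chosen and $-1/T$ if $y$ is chosen. Its cdf is
\[H(x,y)(s)=\begin{cases}p(y,x)F(y,x)(-1/s)&\text{if }s<0,\\ p(y,x)&\text{if }s=0,\\ 1-p(x,y)F(x,y)(1/s)&\text{if }s>0.\end{cases}\]
The \emph{shift} of problem $(x,y)$ is the increasing homeomorphism of $\RR$ given by
\[\tau(x,y)=H(x,y)^{-1}\circ H(y,x).\]
It is observable, and its inverse is $\tau(y,x)$. To a chronometric function $r$ we associate the odd increasing homeomorphism $\psi$ of $\RR$ with $\psi(s)=r^{-1}(1/s)$ for $s>0$. Thus $\psi$ converts signed speed into the realized utility difference. Every odd increasing homeomorphism arises in this way from exactly one $r$.

\begin{lemma}\label{Lem.Abel}
Consider a continuous SCF-RT. A utility function $u$ and a chronometric function $r$ are part of a symmetric RUM-CF that rationalizes it if and only if each cdf $H(x,y)\circ\psi^{-1}$ has a finite mean and
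\begin{equation}\label{Eq.Abel}
\psi(\tau(x,y)(s))=\psi(s)+2v(x,y)\quad\text{for all }s\in\RR\text{ and }(x,y)\in D.
\end{equation}
In every rationalizing RUM-CF, symmetric or not, $G(x,y)=H(x,y)\circ\psi^{-1}$.
\end{lemma}

Take two problems, each ordered so that the first option is chosen with probability above $1/2$. Denote their shifts by $\tau_1,\tau_2$ and their utility differences by $v_1,v_2$. Define a sequence of speeds by
\[s_0=0,\qquad s_{k+1}=\begin{cases}\tau_1(s_k)&\text{if }s_k<0,\\ \tau_2^{-1}(s_k)&\text{if }s_k\ge0,\end{cases}\]
and let $N_n$ be the number of negative terms among $s_0,\dots,s_{n-1}$. This number depends only on the data.

\begin{theorem}\label{Thm.Exact}
Within the class of symmetric RUM-CFs, every rationalizable SCF-RT reveals cardinal utility. For any two problems as above and all $n\ge1$,
\begin{equation}\label{Eq.Count}
\left|\frac{N_n}{n}-\frac{v_2}{v_1+v_2}\right|<\frac1n .
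\end{equation}
The SCF-RT reveals the model if and only if $v_1/v_2$ is irrational for some such pair of problems.
\end{theorem}

\begin{proof}
In any symmetric rationalization, $v(x,y)$ has the sign of $p(x,y)-1/2$, so $v_1,v_2>0$. By \eqref{Eq.Abel}, the sequence $\psi(s_k)$ starts at zero, rises by $2v_1$ when it is negative, and falls by $2v_2$ otherwise. It therefore stays in $[-2v_2,2v_1)$. Since
\[\psi(s_n)=2v_1N_n-2v_2(n-N_n),\]
division by $2n(v_1+v_2)$ yields \eqref{Eq.Count}. Hence the data determine all $v(x,y)$ with $(x,y)\in D$ up to one positive factor. Because $D$ is connected, cardinal utility is revealed.

Now take two rationalizations and change units so that they share the same $u$. By \eqref{Eq.Abel}, the continuous and odd function
\begin{equation}\label{Eq.Rho}
\rho(w)=\tilde\psi(\psi^{-1}(w))-w
\end{equation}
has every $2v(x,y)$ with $(x,y)\in D$ as a period. If two periods have an irrational ratio, the set of periods is dense, so $\rho$ is constant and hence zero. Then $\tilde r=r$, and $\tilde G=G$ by Lemma \ref{Lem.Abel}. Otherwise, all $2v(x,y)$ are integer multiples of some $d>0$. Given one rationalization, the function $\psi+\frac{d}{4\pi}\sin(2\pi\psi/d)$ is then another odd increasing homeomorphism that satisfies the conditions of Lemma \ref{Lem.Abel} with the same non-constant $u$. The model is therefore not revealed.
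\end{proof}

If $p(x,y)>1/2$, then $1/\tau(x,y)(0)$ is the $p(y,x)/p(x,y)$-quantile of $F(x,y)$. This is the statistic $t(x,y)$ by which Theorem 2 of AFN orders utility differences. Their result uses \eqref{Eq.Abel} at the single point $s=0$. Iterating the equation replaces an ordering by a measurement, and in particular ranks all options.

The procedure does not rely on extreme responses, because the sequence $s_k$ is bounded. It also tolerates errors, whether they come from sampling or from a slight asymmetry. If each step is wrong by at most $\delta<2\min\{v_1,v_2\}$ on the scale $\psi$, then $\psi(s_k)$ stays in $[-2v_2-\delta,2v_1+\delta)$, and the bound in \eqref{Eq.Count} grows by only $\delta/(2v_1+2v_2)$.

The theorem has two useful consequences. The first is that symmetry is needed only to calibrate the chronometric function.

\begin{corollary}\label{Cor.Cal}
Fix two problems as above, and consider the class of RUM-CFs that are symmetric in these two problems and unrestricted in all others. A rationalizable SCF-RT reveals the model if $\lim_n N_n/n$ is irrational.
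\end{corollary}

The second concerns prediction. A Fechnerian model assigns the choice probability $G_0(v(x,y))$ to any pair of options, observed or not. Theorem 3 of AFN determines this probability when both options were compared to a common third one. That requirement can be removed.

\begin{corollary}\label{Cor.Fech}
All Fechnerian RUM-CFs that rationalize a given SCF-RT predict the same choice probability for every pair of options.
\end{corollary}

\subsection{The Case of Problem-Specific Noise}\label{Subsec.Main}

When response times are noisy, the shifts computed from the data need not satisfy \eqref{Eq.Abel}. The consequences can be serious.

\begin{example}\label{Ex.1}
Options $x_1$ and $x_2$ are each compared to $y$. The utility difference is normal with mean $1$ and variance $1$ in problem $(x_1,y)$, and normal with mean $2$ and variance $16$ in problem $(x_2,y)$. Thus $x_2$ is the best option. Let $r(w)=1+e^{-w}$, and let $\log\eta$ be standard normal in both problems.

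Choice probabilities point the wrong way, since $p(x_1,y)\approx0.841$ and $p(x_2,y)\approx0.691$. So do response times. The statistics $t(x_1,y)$ and $t(x_2,y)$ are quantiles of order approximately $0.189$ and $0.446$. The corresponding standard normal quantiles are approximately $-0.883$ and $-0.135$. Since $\log\eta\le\log T\le\log\eta+\log2$, we obtain
\[\log t(x_1,y)<-0.18<-0.14<\log t(x_2,y).\]
An analyst who ignores the noise and applies the criterion of AFN concludes that $x_1$ is strictly better than $x_2$. Normalizing $\eta$ to have mean one would not affect this comparison.
\end{example}

We will show that the correct answer is nevertheless contained in the data, within the following nonparametric class.

\begin{definition}\label{Def.Reg}
A RUM-NCF is \emph{regular} if it is symmetric and satisfies two conditions.
\begin{itemize}
\item[(R1)] $r$ extends to a real-analytic function on a neighborhood of $[0,\infty)$, with $r'(w)<0$ for all $w>0$ and $r(\infty)=\lim_{w\to\infty}r(w)>0$.
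\item[(R2)] Each $G(x,y)$ has a positive, real-analytic, and log-concave density.
\end{itemize}
\end{definition}

For $t_0,c>0$, condition (R1) is satisfied by $t_0+ce^{-w}$, by $t_0+c/(1+w)$, and by $t_0+c\tanh(w)/w$, which is the form of the mean response time in the drift-diffusion model. Condition (R2) holds for normal and logistic noise with arbitrary problem-specific variances. Regularity places no restriction on $h$.

\begin{theorem}\label{Thm.Main}
Within the class of regular RUM-NCFs, every rationalizable SCF-RT reveals cardinal utility.
\end{theorem}

The proof rests on a lemma about convolutions. Let $0<L<\infty$ and let $m$ be a positive integer. A \emph{profile of length $L$ and order $m$} is an integrable function $f$ that is zero outside $(0,L)$, positive and real-analytic on $(0,L)$, and given for small $z>0$ by a convergent series
\[f(z)=\sum_{j\ge1}c_j(f)\,z^{j/m-1},\qquad c_1(f)>0.\]
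For profiles $a$ and $b$, capital letters denote the mass near the right endpoint, as in $A(\ell)=\int_{L-\ell}^La(z)\,dz$. A pair $(a_+,a_-)$ of profiles with the same length and order is \emph{admissible} if
\begin{equation}\label{Eq.Adm}
c_1(a_+)=c_1(a_-),\qquad c_2(a_+)\neq c_2(a_-),\qquad \limsup_{\ell\downarrow0}\frac{A_-(\ell)}{A_+(\ell)}<1.
\end{equation}

\begin{lemma}\label{Lem.Key}
Suppose that $(a_+,a_-)$ and $(b_+,b_-)$ are admissible and that $a_+*b_-=a_-*b_+$ almost everywhere. Then the two pairs have the same order and the same length, and there is a constant $c>0$ such that
\[\lim_{\ell\downarrow0}\frac{B_+(\ell)}{A_+(\ell)}=\lim_{\ell\downarrow0}\frac{B_-(\ell)}{A_-(\ell)}=c.\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Thm.Main}]
Take two regular rationalizations and mark the second by tildes. In both, the utility difference in a problem has the sign of $p(x,y)-1/2$. Fix a problem with $p(x,y)>1/2$ and drop the arguments $(x,y)$, so that $v,\tilde v>0$. Since $D$ is connected, it suffices to show that $v/\tilde v$ does not depend on the problem.

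\emph{Step 1: Each model yields an admissible pair.} Define
\[\phi(w)=\log r(0)-\log r(w),\qquad L=\phi(\infty)<\infty,\qquad\omega=\phi^{-1}.\]
Let $g$ be the density of $G$. The sub-probability densities of $\phi(|V|)$ on the events $V>0$ and $V<0$ are
\[a_\pm(z)=g(\pm\omega(z))\,\omega'(z),\qquad 0<z<L.\]
They are positive and real-analytic. Let $m$ be the order of the zero of $\phi$ at $0$. Then $\phi^{1/m}$ extends analytically across $0$ with positive derivative. Hence $\omega(z)=\Omega(z^{1/m})$ for small $z$, where $\Omega$ is analytic with $\Omega(0)=0$ and $\Omega'(0)>0$. It follows that $a_\pm$ are profiles of order $m$, with
\[c_1(a_\pm)=\frac{g(0)\Omega'(0)}{m},\qquad c_2(a_+)-c_2(a_-)=\frac{2g'(0)\Omega'(0)^2}{m}.\]
The function $(\log g)'$ is non-increasing and vanishes at $v$. If it vanished at $0$, it would vanish on $[0,v]$ and, being analytic, everywhere. This is impossible for a density, so $g'(0)\neq0$.

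Write $S=1-G$. By symmetry,
\begin{equation}\label{Eq.Tails}
A_+(L-\phi(w))=S(w),\qquad A_-(L-\phi(w))=G(-w)=S(w+2v).
\end{equation}
A log-concave density has a non-decreasing hazard rate \citep{BB05}. With $\kappa=g(0)/S(0)>0$, we therefore have
\begin{equation}\label{Eq.Hazard}
|\log S(w)-\log S(w')|\ge\kappa|w-w'|\quad\text{for all }w,w'\ge0.
\end{equation}
In particular $A_-/A_+\le e^{-2\kappa v}<1$, and $(a_+,a_-)$ is admissible. The second model yields an admissible pair $(b_+,b_-)$ in the same way.

\emph{Step 2: The noise cancels.} We have $-\log T=\phi(|V|)-\log(r(0)\eta)$. Let $\mu$ be the distribution of $-\log(r(0)\eta)$. Since both models generate the same data,
\begin{equation}\label{Eq.Same}
a_+*\mu=b_+*\tilde\mu,\qquad a_-*\mu=b_-*\tilde\mu.
\end{equation}
Consequently $(a_+*b_--a_-*b_+)*\mu=0$. The Fourier transform of $\mu$ is non-zero near the origin, so that of the function in parentheses vanishes there. This function has compact support, so its Fourier transform is entire and vanishes identically. Thus $a_+*b_-=a_-*b_+$ almost everywhere, and Lemma \ref{Lem.Key} applies.

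\emph{Step 3: The two utility scales are asymptotically proportional.} By the lemma, $\tilde L=L$. Hence $\chi=\phi^{-1}\circ\tilde\phi$ is an increasing homeomorphism of $[0,\infty)$. It depends only on the two chronometric functions. The limits in the lemma, evaluated at $\ell=L-\tilde\phi(w)$ using \eqref{Eq.Tails}, state that
\[\frac{\tilde S(w)}{S(\chi(w))}\to c\qquad\text{and}\qquad\frac{\tilde S(w+2\tilde v)}{S(\chi(w)+2v)}\to c\qquad\text{as }w\to\infty.\]
Replace $w$ by $w+2\tilde v$ in the first limit and divide. This gives
\[\frac{S(\chi(w+2\tilde v))}{S(\chi(w)+2v)}\to1.\]
By \eqref{Eq.Hazard}, $\chi(w+2\tilde v)-\chi(w)\to2v$. Summing along the multiples of $2\tilde v$ yields $\chi(2n\tilde v)/n\to2v$. Since $\chi$ is increasing, it follows that
\[\lim_{w\to\infty}\frac{\chi(w)}{w}=\frac{v}{\tilde v}.\]
The left-hand side is the same for all problems.
\end{proof}

To understand Lemma \ref{Lem.Key}, think of $a_+$ and $a_-$ as the distributions of decision speed, before noise is added, for the better and the worse option. Each has a slow end, which corresponds to indifference, and a fast end. Being analytic in between, each has a well-defined ratio of its singularity at the fast end to its singularity at the slow end, in a suitable algebra of convolutions. The equation $a_+*b_-=a_-*b_+$ forces the two ratios on its left to equal the two ratios on its right, in some order. The ratios of $a_+$ and $a_-$ cannot be equal, because the worse option is as likely as the better one at the slow end and less likely at the fast end. Hence $a_+$ must be matched with $b_+$, and $a_-$ with $b_-$. The argument does not recover the noise distribution, and it does not need to.

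In Example \ref{Ex.1}, the theorem implies that every regular rationalization satisfies $v(x_2,y)=2v(x_1,y)$. This remains true if all response times in one of the two problems are multiplied by an unknown constant.

The theorem also covers two other specifications. First, noise may be additive, $T=r(|V|)+\xi$, with an independent non-decision time $\xi$ whose distribution depends on the problem. To see this, apply the theorem to $e^T$. Second, problems may differ in how strongly time responds to utility, as in $T=r(|V|)^{\beta(x,y)}\eta$ with unknown exponents $\beta(x,y)=\beta(y,x)>0$. Lemma \ref{Lem.Key} then gives $\beta L=\tilde\beta\tilde L$ in each problem. The map in Step 3 becomes $\chi=\phi^{-1}\circ((L/\tilde L)\tilde\phi)$, which again does not depend on the problem.

Some restriction on $r$ is indispensable, however.

\begin{example}\label{Ex.2}
Let $r(w)=1/w$, which violates the bounds in (R1). Then $T=\eta/|V|$, and the data do not change if $V$ and $\eta$ are multiplied by the same problem-specific positive constant. This operation preserves symmetry and (R2). If one utility function rationalizes the data in this way, then so does every other with the same signs of $v(x,y)$ on $D$.
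\end{example}

\subsection{The Case of Common Noise}\label{Subsec.Common}

With common noise, the data typically reveal all components of the model. Call $r$ \emph{uniformly analytic} if, for some $\delta>0$, $\log r$ extends to a bounded holomorphic function on the set of complex numbers within distance $\delta$ of $[0,\infty)$. The three functions listed after Definition \ref{Def.Reg} have this property.

\begin{theorem}\label{Thm.Common}
Let $|X|\ge3$, and take a regular RUM-NCF with common noise and uniformly analytic $r$. Let $u$ vary, holding fixed $r$, $h$, and the distributions of the errors $V-v(x,y)$. For Lebesgue-almost every $u\in\RR^X$, the resulting SCF-RT reveals the model within the class of all regular RUM-NCFs with common noise.
\end{theorem}

\begin{proof}
There are distinct options $x_1,x_2,y$ with $(x_1,y),(x_2,y)\in D$. For $j=1,2$, let $v_j=v(x_j,y)$ and let $g_j$ be the error density in that problem. For $\theta\in\mathbb C$ and $v\in\RR$, define
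\[M_j(\theta,v)=\int_{-v}^\infty e^{\theta\phi(w+v)}g_j(w)\,dw.\]

\emph{Step 1: The exceptional set.} For fixed $v_1$, the function $M_1(\cdot,v_1)$ is entire and positive on $\RR$, so it has countably many zeros. For fixed $\theta$, the function $M_2(\theta,\cdot)$ is real-analytic. Indeed, for $v$ near a given $v_0$, split the integral at $1-v_0$. The bounded part is analytic in $v$ because its integrand and limits are, and the unbounded part is analytic because $r$ is uniformly analytic. Moreover, $M_2(\theta,v)\to e^{\theta L}\ne0$ as $v\to\infty$, so $M_2(\theta,\cdot)$ has countably many zeros.

For each $v_1$, there are therefore only countably many $v_2$ such that $M_1(\cdot,v_1)$ and $M_2(\cdot,v_2)$ have a common zero. The set of these pairs $(v_1,v_2)$ is a countable union of closed sets, and it is null by Fubini's theorem. The map $u\mapsto(v_1,v_2)$ is linear and onto. Hence, for almost every $u$, there is no common zero, $v_1v_2\neq0$, and $v_1/v_2$ is irrational. Fix such a $u$.

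\emph{Step 2: One profile is revealed.} Take a second regular rationalization with common noise. Let $a_j$ and $b_j$ be the profiles that belong to the choice of $x_j$ over $y$ in the two models. Write $\hat a(\theta)=\int e^{\theta z}a(z)\,dz$, so that $\hat a_j=M_j(\cdot,v_j)$. Since noise is common, the argument after \eqref{Eq.Same} gives $\hat a_1\hat b_2=\hat a_2\hat b_1$. As $\hat a_1$ and $\hat a_2$ have no common zero,
\[K=\hat b_1/\hat a_1=\hat b_2/\hat a_2\]
is entire. We use two classical facts \citep{Levin96}. An entire quotient of entire functions of exponential type is of exponential type. A function of exponential type that is bounded on the sides of a sector with opening below $\pi$ is bounded in that sector.

By Lemma \ref{Lem.Key}, applied to the choice between $x_1$ and $y$, the profiles $a_1$ and $b_1$ have the same order $m$ and length $L$, and $B_1/A_1$ is bounded on $(0,L]$. The formula
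\[\hat a_1(\theta)=A_1(L)+\theta\int_0^Le^{\theta z}A_1(L-z)\,dz\]
and its analogue for $b_1$ show that $K$ is bounded on the positive real axis. On the rays $\arg\theta=\pm2\pi/3$, Watson's lemma gives $\hat a_1(\theta)\sim c_1(a_1)\Gamma(1/m)(-\theta)^{-1/m}$, and likewise for $b_1$, so $K$ is bounded there too. The three rays divide the plane into sectors of opening $2\pi/3$. Thus $K$ is bounded, hence constant. Both profiles have mass $p(x_1,y)$, so $K=1$ and $a_1=b_1$.

\emph{Step 3: The model is revealed.} We now have $a_1*\mu=a_1*\tilde\mu$. The Fourier transform of $a_1$ has isolated zeros, so $\mu=\tilde\mu$. In every problem, $\mu$ can then be cancelled from \eqref{Eq.Same} as before, and the two models have the same profiles. Change units so that $r(0)=\tilde r(0)$. Then $h=\tilde h$, and the RUM-CFs $(u,G,r)$ and $(\tilde u,\tilde G,\tilde r)$ generate the same SCF-RT. Since $v_1/v_2$ is irrational, they differ only by a change of units, by Theorem \ref{Thm.Exact}.
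\end{proof}

Only the true utility function has to be generic, and only the true chronometric function has to be uniformly analytic. With three options, two binary problems thus determine four unknown functions: the chronometric function, the distribution of response time noise, and two distributions of utility noise.

\section{Rationalizability}\label{Sec.Rat}

Symmetry does a great deal of work in these results, so it matters whether the assumption can be tested. With exact response times it has strong implications. By \eqref{Eq.Abel}, for instance, the shifts of any two problems must commute. This section derives all of its implications.

Fix a continuous SCF-RT. Let $\mathcal T^s$ be the group of homeomorphisms generated by the shifts. Let $\mathcal T^f\supseteq\mathcal T^s$ be the group generated by all maps $H(x,y)^{-1}\circ H(x',y')$ with $(x,y),(x',y')\in D$. We say that a group \emph{separates speeds} if there are no $s\ne s'$ and elements $\gamma_1,\gamma_2,\dots$ of the group such that $\gamma_n(s)$ and $\gamma_n(s')$ converge to the same real number. Let $\tau_*$ be the shift of some fixed problem with $p(x,y)>1/2$.

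\begin{theorem}\label{Thm.Rat}
A continuous SCF-RT is rationalizable by a symmetric RUM-CF if and only if the following conditions hold.
\begin{itemize}
\item[(i)] The group $\mathcal T^s$ separates speeds.
\item[(ii)] For every cycle $(x_1,x_2),\dots,(x_k,x_1)$ in $D$, the map $\tau(x_1,x_2)\circ\dots\circ\tau(x_k,x_1)$ fixes zero.
\item[(iii)] For every $(x,y)\in D$, $\sum_{n\ge1}\left[1-H(x,y)(\tau_*^n(0))\right]<\infty$.
\end{itemize}
It is rationalizable by a Fechnerian RUM-CF if and only if the same conditions hold with $\mathcal T^f$ in place of $\mathcal T^s$.
\end{theorem}

\begin{proof}
Write $\mathcal T$ for the relevant group. In a rationalization, $\psi\circ\gamma\circ\psi^{-1}$ is a translation for every $\gamma\in\mathcal T$, by Lemma \ref{Lem.Abel}. Thus $\psi(\gamma(s'))-\psi(\gamma(s))$ does not depend on $\gamma$, which implies (i). Condition (ii) holds because utility differences sum to zero around a cycle. The series in (iii) equals $\sum_n\Pr[V>2nv_*]$, where $v_*>0$ is the utility difference that belongs to $\tau_*$. It converges if and only if the positive part of $V$ has a finite mean.

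Conversely, assume (i)--(iii). Suppose some $\gamma\in\mathcal T$ other than the identity has a fixed point. Its non-fixed points then include a maximal open interval with a finite endpoint. The iterates of $\gamma$ or of $\gamma^{-1}$ send all points of this interval to that endpoint, contradicting (i). Hence only the identity has fixed points. For such a group of increasing homeomorphisms of $\RR$, H\"older's theorem provides a homomorphism $c:\mathcal T\to(\RR,+)$ with $c(\gamma)<c(\gamma')$ if and only if $\gamma(0)<\gamma'(0)$ \citep[Section 2.2.4]{Navas11}. The group is non-trivial, because $\tau_*(0)>0$, and the orbits of any element other than the identity are unbounded in both directions.

We construct an increasing homeomorphism $\psi_0$ of $\RR$ with $\psi_0\circ\gamma=\psi_0+c(\gamma)$ for all $\gamma\in\mathcal T$. If $c(\mathcal T)$ is cyclic with generator $c(\gamma_0)>0$, take any increasing homeomorphism from $[0,\gamma_0(0)]$ onto $[0,c(\gamma_0)]$ and extend it by this equation. Otherwise $c(\mathcal T)$ is dense, and we set
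\[\psi_0(s)=\sup\{c(\gamma):\gamma\in\mathcal T,\ \gamma(0)\le s\}.\]
This function is finite and non-decreasing, and it satisfies the equation. Its range is dense, so it is continuous and onto. Suppose it were constant on an interval $[s,s']$ with $s<s'$. Choose $\gamma_n$ with distinct values $c(\gamma_n)\in[0,1]$. The intervals $\gamma_n([s,s'])$ are then disjoint and lie in a bounded set. Along a subsequence they shrink to a point, contradicting (i). Hence $\psi_0$ is a homeomorphism.

For $\gamma\in\mathcal T$, the map $\bar\gamma(s)=-\gamma(-s)$ also belongs to $\mathcal T$, because $H(y,x)(s)=1-H(x,y)(-s)$. The odd increasing homeomorphism $\psi(s)=\psi_0(s)-\psi_0(-s)$ therefore satisfies
\[\psi\circ\gamma=\psi+c(\gamma)-c(\bar\gamma).\]
Define $2v(x,y)$ as the constant that belongs to $\gamma=\tau(x,y)$. By (ii), these numbers sum to zero around every cycle, so $v(x,y)=u(x)-u(y)$ for some $u$. By (iii), applied to $(x,y)$ and $(y,x)$, each $H(x,y)\circ\psi^{-1}$ has a finite mean. Lemma \ref{Lem.Abel} now yields a symmetric rationalization. If $\mathcal T=\mathcal T^f$, every map $G(x,y)^{-1}\circ G(x',y')$ is a translation. The distributions then differ only in location, and the model is Fechnerian.
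\end{proof}

Each condition has its own role. Condition (i) says that there is a scale on which every measuring rod has constant length. Condition (ii) says that these lengths are differences of one utility function, and condition (iii) ensures that means exist. The first condition does not refer to which options appear in which problem. It therefore tests the structure of noise separately from the consistency of preferences.

\section{Relation to the Literature}\label{Sec.Lit}

\subsection{Response Times}

The model, the distinction between symmetric and Fechnerian noise, and the multiplicative specification of response time noise are all due to AFN. They also suggest that response times can help to measure the cardinal properties of utility. \citet{LN23} apply the approach to surveys. \citet{BLN} give a general account of the properties of latent distributions that response times can detect, and they also discuss distributional assumptions, noise, and conditions for rationalizability. In their language, Theorem \ref{Thm.Exact} works because symmetry around a non-zero mean is destroyed by almost every distortion of the scale, and the distortions that preserve it also preserve ratios of means. Theorem \ref{Thm.Rat} is specific to symmetric and Fechnerian models with a single underlying utility function. We are not aware of an earlier result that identifies cardinal utility from finitely many problems in these models, with or without noise in response times.

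\citet{ES17} characterize deterministic choices and response times that are consistent with a monotone function of utility differences. \citet{FNSS20} identify the drift and the boundary of a drift-diffusion model. \citet{EFJ25} estimate preference parameters from the ratio of accuracy to mean response time, and \citet{EFHJ26} recover the average drift in a heterogeneous population with a common unknown boundary. The last three papers provide estimators, which we do not. Their cardinal scale comes from a specified decision process or functional form, while ours comes from symmetry. \citet{Goncalves24} shows that complexity can confound the interpretation of response times. Theorem \ref{Thm.Main} accommodates complexity that shifts, stretches, or independently perturbs log response times, but not complexity that changes the chronometric function in other ways.

\subsection{Measurement and Deconvolution}

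Cardinal scales based on choice alone typically require a rich set of options \citep{Debreu58} or continuous covariates \citep{Matzkin92}. Here, the distribution of response times within a single problem supplies the richness. The mathematical tools behind Theorems \ref{Thm.Exact} and \ref{Thm.Rat} are classical. \citet{Doksum75} studies symmetry by matching the quantiles of a variable and its negative. \citet{Levine70} uses groups of homeomorphisms and H\"older's theorem to determine when a change of scale makes a family of curves parallel, and his is the closest precedent for these two theorems. The limit in \eqref{Eq.Count} is a rotation number in the sense of Poincar\'e. Iterated quantile maps also appear in work on discrete instruments \citep{DF15,Torgovitsky15}.

The elimination of noise in Step 2 of the proof of Theorem \ref{Thm.Main} is the cross-relation of blind channel identification \citep{Xu95}. \citet{VT16} use such a relation to remove non-decision time when fitting parametric decision models, and \citet{GLL22} use analyticity of characteristic functions to deconvolve unknown noise. Uniqueness in blind identification is usually obtained by assuming that the transforms of the channels have no common zero. Theorem \ref{Thm.Common} builds on that idea. Lemma \ref{Lem.Key} makes no such assumption, which is why Theorem \ref{Thm.Main} has no exceptional set. To our knowledge, the lemma is new.

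\section{Conclusion}\label{Sec.Conc}

An unknown chronometric function does not confine the analyst to ordinal statements. Under symmetric utility noise, finitely many binary problems determine cardinal utility. In regular models, this remains true under arbitrary independent noise in response times.

The data can also be read as coming from a population in which each person answers a single question. Then $u$ is average utility, and $\eta$ includes individual speed, which must be independent of the person's utility difference. Under this reading, Theorem \ref{Thm.Main} identifies utilitarian welfare up to its units. Whether the scale set by a shared chronometric function is the right one for interpersonal comparisons is a normative question that the data cannot settle.

Several questions remain open. We do not know whether analyticity in Theorem \ref{Thm.Main} can be weakened to smoothness. Example \ref{Ex.2} shows that the theorem does not extend to all unbounded chronometric functions, but it uses problem-specific noise and leaves that case open when noise is common. Finally, it remains to construct estimators for noisy response times and to find out how much data they require.

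\newpage
\singlespacing
\begin{thebibliography}{99}

\bibitem[Al\'os-Ferrer, Fehr, and Netzer(2018)]{AFN} Al\'os-Ferrer, C., E. Fehr, and N. Netzer (2018). Time will tell: Recovering preferences when choices are noisy. arXiv:1811.02497. Published in \emph{Journal of Political Economy} 129 (2021), 1828--1877. Theorem numbers refer to the 2018 version.

\bibitem[Bagnoli and Bergstrom(2005)]{BB05} Bagnoli, M., and T. Bergstrom (2005). Log-concave probability and its applications. \emph{Economic Theory} 26, 445--469.

\bibitem[Benkert, Liu, and Netzer(2026)]{BLN} Benkert, J.-M., S. Liu, and N. Netzer (2026). Time is knowledge: Response times in binary response models. arXiv:2408.14872, version of October 2026.

\bibitem[Debreu(1958)]{Debreu58} Debreu, G. (1958). Stochastic choice and cardinal utility. \emph{Econometrica} 26, 440--444.

\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{DF15} D'Haultf{\oe}uille, X., and P. F\'evrier (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.

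\bibitem[Doksum(1975)]{Doksum75} Doksum, K. A. (1975). Measures of location and asymmetry. \emph{Scandinavian Journal of Statistics} 2, 11--22.

\bibitem[Echenique et al.(2026)]{EFHJ26} Echenique, F., A. Fallah, B. Huang, and M. I. Jordan (2026). Response time enhances alignment with heterogeneous preferences. arXiv:2605.06987.

\bibitem[Echenique, Fallah, and Jordan(2025)]{EFJ25} Echenique, F., A. Fallah, and M. I. Jordan (2025). A general framework for estimating preferences using response time data. arXiv:2507.20403.

\bibitem[Echenique and Saito(2017)]{ES17} Echenique, F., and K. Saito (2017). Response time and utility. \emph{Journal of Economic Behavior and Organization} 139, 49--59.

\bibitem[Fudenberg et al.(2020)]{FNSS20} Fudenberg, D., W. Newey, P. Strack, and T. Strzalecki (2020). Testing the drift-diffusion model. \emph{Proceedings of the National Academy of Sciences} 117, 33141--33148.

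\bibitem[Gassiat, Le Corff, and Leh\'ericy(2022)]{GLL22} Gassiat, \'E., S. Le Corff, and L. Leh\'ericy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50, 303--323.

\bibitem[Gon\c{c}alves(2024)]{Goncalves24} Gon\c{c}alves, D. (2024). Speed, accuracy, and complexity. Working paper.

\bibitem[Levin(1996)]{Levin96} Levin, B. Ya. (1996). \emph{Lectures on Entire Functions}. American Mathematical Society.

\bibitem[Levine(1970)]{Levine70} Levine, M. V. (1970). Transformations that render curves parallel. \emph{Journal of Mathematical Psychology} 7, 410--443.

\bibitem[Liu and Netzer(2023)]{LN23} Liu, S., and N. Netzer (2023). Happy times: Measuring happiness using response times. \emph{American Economic Review} 113, 3289--3322.

\bibitem[Matzkin(1992)]{Matzkin92} Matzkin, R. L. (1992). Nonparametric and distribution-free estimation of the binary threshold crossing and the binary choice models. \emph{Econometrica} 60, 239--270.

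\bibitem[Navas(2011)]{Navas11} Navas, A. (2011). \emph{Groups of Circle Diffeomorphisms}. University of Chicago Press.

\bibitem[Titchmarsh(1926)]{Titchmarsh26} Titchmarsh, E. C. (1926). The zeros of certain integral functions. \emph{Proceedings of the London Mathematical Society} (2) 25, 283--302.

\bibitem[Torgovitsky(2015)]{Torgovitsky15} Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.

\bibitem[Verdonck and Tuerlinckx(2016)]{VT16} Verdonck, S., and F. Tuerlinckx (2016). Factoring out nondecision time in choice reaction time data: Theory and implications. \emph{Psychological Review} 123, 208--218.

\bibitem[Xu et al.(1995)]{Xu95} Xu, G., H. Liu, L. Tong, and T. Kailath (1995). A least-squares approach to blind channel identification. \emph{IEEE Transactions on Signal Processing} 43, 2982--2993.

\end{thebibliography}

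\newpage
\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{Lem.Abel}}

The signed speed equals $\psi^{-1}(V)$. A RUM-CF therefore rationalizes the data if and only if $H(x,y)=G(x,y)\circ\psi$ on $D$. Given $\psi$, define $G$ by this equation. Each $G(x,y)$ is a continuous and strictly increasing cdf, and $G(y,x)(w)=1-G(x,y)(-w)$ because $\psi$ is odd. Moreover,
\[\psi\circ\tau(x,y)\circ\psi^{-1}=G(x,y)^{-1}\circ G(y,x).\]
For a given problem, \eqref{Eq.Abel} is thus equivalent to $1-G(x,y)(-w)=G(x,y)(w+2v(x,y))$ for all $w$. This is symmetry around $v(x,y)$, which is then the mean whenever a finite mean exists.\hfill$\qedsymbol$

\subsection{Proof of Corollary \ref{Cor.Cal}}

By the preceding proof, \eqref{Eq.Abel} holds for the two designated problems in every rationalization, and hence so does \eqref{Eq.Count}. The ratio $v_1/v_2$ is therefore determined by the data and irrational. After a change of units, any two rationalizations share $v_1$ and $v_2$. The function $\rho$ in \eqref{Eq.Rho} then has the periods $2v_1$ and $2v_2$, so it vanishes. This determines $\psi$, all $G(x,y)=H(x,y)\circ\psi^{-1}$, and their means. Since $D$ is connected, it determines $u$ up to a constant.\hfill$\qedsymbol$

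\subsection{Proof of Corollary \ref{Cor.Fech}}

By Theorem \ref{Thm.Exact}, we may assume that two given rationalizations share the same $u$. Let $\Lambda$ be the additive group generated by the utility differences in observed problems. It contains $v(x,y)$ for all $x,y\in X$. For $w\in\Lambda$, the number $2w$ is a period of the odd function $\rho$ in \eqref{Eq.Rho}, so $\rho(w)=\rho(-w)=0$. Take an observed problem with utility difference $v_1$. For all $s$,
\[G_0(\psi(s)-v_1)=\tilde G_0(\tilde\psi(s)-v_1).\]
At $s=\psi^{-1}(w+v_1)$ with $w\in\Lambda$, this reads $G_0(w)=\tilde G_0(w)$.\hfill$\qedsymbol$

\subsection{Proof of Lemma \ref{Lem.Key}}

Let $(a_+,a_-)$ have length $L$ and order $m$, and let $(b_+,b_-)$ have length $\tilde L$ and order $\tilde m$. We examine the identity
\begin{equation}\label{Eq.Cross}
a_+*b_-=a_-*b_+
\end{equation}
near $0$, near $L$, and near $2L$.

\medskip
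\emph{Step 1: The orders agree.} Equation \eqref{Eq.Cross} implies $(a_+-a_-)*b_+=a_+*(b_+-b_-)$. By \eqref{Eq.Adm}, as $z\downarrow0$ the two sides are asymptotic to non-zero multiples of $z^{2/m+1/\tilde m-1}$ and $z^{1/m+2/\tilde m-1}$, respectively. Hence $m=\tilde m$. From now on, all profiles have order $m$.

\medskip
\emph{Step 2: Endpoint functions.} A profile $f$ of length $L_f$ extends holomorphically to $U\setminus(-\infty,0]$ for some complex neighborhood $U$ of $[0,L_f)$. Near zero, the extension is given by the series with principal powers, and it is $O(|z|^{1/m-1})$. For small $\ell>0$, define
\[f^\circ(\ell)=\lim_{\varepsilon\downarrow0}f(-\ell+i\varepsilon),\qquad f^\sharp(\ell)=f(L_f-\ell).\]
Both functions are integrable near zero, $f^\sharp$ is positive, and
\begin{equation}\label{Eq.Circ}
f^\circ(\ell)=\ell^{1/m-1}\left(e^{i\pi(1/m-1)}c_1(f)+o(1)\right).
\end{equation}
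Convolutions of such functions are taken over $(0,\ell)$, and equations between them are understood to hold almost everywhere on some interval $(0,\delta)$.

We will use the following rule for any four profiles:
\begin{equation}\label{Eq.Rule}
f_1^\sharp*f_2^\circ=f_3^\sharp*f_4^\circ\quad\Longrightarrow\quad\lim_{\ell\downarrow0}\frac{\int_0^\ell f_1^\sharp}{\int_0^\ell f_3^\sharp}=\frac{c_1(f_4)}{c_1(f_2)}.
\end{equation}
To prove it, convolve both sides with $\ell^{-1/m}$ if $m>1$, and leave them unchanged if $m=1$. By \eqref{Eq.Circ}, the result has the form $f_1^\sharp*k_2=f_3^\sharp*k_4$, where $k_j$ is bounded near zero and $k_j(\ell)\to Cc_1(f_j)$ for a constant $C\neq0$ that depends only on $m$. Both sides are now continuous. Since $f_1^\sharp$ and $f_3^\sharp$ are positive, they equal $(Cc_1(f_2)+o(1))\int_0^\ell f_1^\sharp$ and $(Cc_1(f_4)+o(1))\int_0^\ell f_3^\sharp$. This proves \eqref{Eq.Rule}.

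\medskip
\emph{Step 3: Continuation around an endpoint.} Let $f_1,f_2$ be profiles with lengths $L_1\le L_2$, and put
\[J(f_1,f_2)=\begin{cases}f_1^\sharp*f_2^\circ&\text{if }L_1<L_2,\\ f_1^\sharp*f_2^\circ+f_2^\sharp*f_1^\circ&\text{if }L_1=L_2.\end{cases}\]
For small $\delta>0$, let $\Delta$ be the slit disc $\{|z-L_1|<\delta\}\setminus(-\infty,L_1]$. We claim that there is a holomorphic function $\Phi$ on $\Delta$ that equals $f_1*f_2$ on $(L_1,L_1+\delta)$ and satisfies
\begin{equation}\label{Eq.Jump}
\Phi(L_1-\ell+i\varepsilon)\to(f_1*f_2)(L_1-\ell)+J(f_1,f_2)(\ell)\quad\text{as }\varepsilon\downarrow0,
\end{equation}
where convergence is in mean on $0<\ell<\delta$.

Suppose first that $L_1<L_2$. Using the extension of $f_2$, set
\[\Phi(z)=\int_0^{L_1}f_1(\zeta)f_2(z-\zeta)\,d\zeta.\]
For $z$ in a compact subset of $\Delta$, the points $z-\zeta$ stay in a compact subset of the domain of that extension. Hence $\Phi$ is holomorphic, and it equals $f_1*f_2$ for real $z>L_1$. By dominated convergence, $f_2(t+i\varepsilon)$ converges in mean on $-\delta<t<L_1$, to $f_2(t)$ for $t>0$ and to $f_2^\circ(-t)$ for $t<0$. Convolution with the integrable function $f_1$ preserves convergence in mean. At $z=L_1-\ell$, the range $\zeta<z$ contributes $(f_1*f_2)(z)$ to the limit, and the range $\zeta>z$ contributes
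\[\int_{L_1-\ell}^{L_1}f_1(\zeta)f_2^\circ(\zeta-L_1+\ell)\,d\zeta=(f_1^\sharp*f_2^\circ)(\ell).\]

Now suppose that $L_1=L_2$. For real $z$ near $L_1$, split the convolution integral at $L_1/2$ and substitute $\zeta\mapsto z-\zeta$ in the lower part. With profiles equal to zero on the negative axis, this gives
\begin{align*}
(f_1*f_2)(z)={}&\int_{L_1/2}^{L_1}f_1(\zeta)f_2(z-\zeta)\,d\zeta+\int_{L_1/2}^{L_1}f_2(\zeta)f_1(z-\zeta)\,d\zeta\\
&-\int_{L_1/2}^{z-L_1/2}f_2(\zeta)f_1(z-\zeta)\,d\zeta.
\end{align*}
Define $\Phi$ on $\Delta$ by the right-hand side, using the holomorphic extensions. The last integral involves only arguments near $L_1/2$. It is holomorphic on the whole disc and adds nothing to $J$. The first two integrals are treated exactly as in the previous case, and they add $f_1^\sharp*f_2^\circ$ and $f_2^\sharp*f_1^\circ$. This proves the claim.

\medskip
\emph{Step 4: The lengths agree.} The hypotheses are symmetric in the two pairs, so assume $L\le\tilde L$. By \eqref{Eq.Cross}, the functions $\Phi$ that belong to $(a_+,b_-)$ and to $(a_-,b_+)$ agree on $(L,L+\delta)$, and hence on the connected set $\Delta$. Using \eqref{Eq.Jump}, and \eqref{Eq.Cross} to the left of $L$, we obtain
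\begin{equation}\label{Eq.J}
J(a_+,b_-)=J(a_-,b_+).
\end{equation}
If $L<\tilde L$, this reads $a_+^\sharp*b_-^\circ=a_-^\sharp*b_+^\circ$. Rule \eqref{Eq.Rule} then gives $A_+/A_-\to c_1(b_+)/c_1(b_-)=1$, contradicting \eqref{Eq.Adm}. Thus $L=\tilde L$.

\medskip
\emph{Step 5: Three identities.} We now have
\begin{align}
a_+^\circ*b_-^\circ&=a_-^\circ*b_+^\circ,\label{Eq.I0}\\
a_+^\sharp*b_-^\circ+b_-^\sharp*a_+^\circ&=a_-^\sharp*b_+^\circ+b_+^\sharp*a_-^\circ,\label{Eq.I1}\\
a_+^\sharp*b_-^\sharp&=a_-^\sharp*b_+^\sharp.\label{Eq.I2}
\end{align}
Equation \eqref{Eq.I1} is \eqref{Eq.J}, and \eqref{Eq.I2} is \eqref{Eq.Cross} evaluated at $2L-\ell$. For \eqref{Eq.I0}, note that for small $z>0$,
\[(f_1*f_2)(z)=z\int_0^1f_1(tz)f_2((1-t)z)\,dt.\]
The right-hand side is holomorphic on a small disc around zero slit along the negative axis. Its limit from above at $-\ell$ is $-(f_1^\circ*f_2^\circ)(\ell)$. Hence \eqref{Eq.I0} follows from \eqref{Eq.Cross} by analytic continuation.

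\medskip
\emph{Step 6: Matching the endpoints.} Consider complex-valued functions that are integrable on some interval $(0,\delta)$, and identify two of them if they agree almost everywhere near zero. Under convolution they form a commutative ring. The theorem of \citet{Titchmarsh26} states that if a convolution vanishes almost everywhere on $(0,\delta)$, then its factors vanish almost everywhere on $(0,\delta_1)$ and $(0,\delta_2)$, respectively, for some $\delta_1,\delta_2\ge0$ with $\delta_1+\delta_2\ge\delta$. The ring therefore has no zero divisors. As in Mikusi\'nski's operational calculus, we can pass to its field of fractions.

By \eqref{Eq.Circ}, the elements $a_\pm^\circ$ and $b_\pm^\circ$ are non-zero. In the field, define
\[\alpha_\pm=a_\pm^\sharp/a_\pm^\circ,\qquad\beta_\pm=b_\pm^\sharp/b_\pm^\circ.\]
Dividing \eqref{Eq.I1} and \eqref{Eq.I2} by \eqref{Eq.I0} gives
\[\alpha_++\beta_-=\alpha_-+\beta_+,\qquad\alpha_+\beta_-=\alpha_-\beta_+.\]
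It follows that
\[(\alpha_+-\alpha_-)(\alpha_+-\beta_+)=\alpha_+^2-\alpha_+(\alpha_++\beta_-)+\alpha_+\beta_-=0.\]
If $\alpha_+=\alpha_-$, then $a_+^\sharp*a_-^\circ=a_-^\sharp*a_+^\circ$, and \eqref{Eq.Rule} gives $A_+/A_-\to1$, contradicting \eqref{Eq.Adm}. Hence $\alpha_+=\beta_+$, and then also $\alpha_-=\beta_-$. This means that $b_\pm^\sharp*a_\pm^\circ=a_\pm^\sharp*b_\pm^\circ$. A last application of \eqref{Eq.Rule} yields
\[\lim_{\ell\downarrow0}\frac{B_\pm(\ell)}{A_\pm(\ell)}=\frac{c_1(b_\pm)}{c_1(a_\pm)}.\]
By \eqref{Eq.Adm}, the right-hand side is the same positive number for both signs.\hfill$\qedsymbol$

\end{document}
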